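# Exact-penalty distributed optimization under delays and packet losses: a convergence criterion and a sharp latency limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact penalties allow a multi-agent system to solve nonsmooth convex problems with inequality and set constraints without auxiliary variables. This paper determines which patterns of event times, delays and packet losses such an approach tolerates. At each of its events, an agent takes a step on the Euclidean consensus penalty from its current state, followed by a local projected subgradient step. The schedule is stationary and ergodic and does not depend on the iterates. Delays have finite mean, and the gains compensate for the mean loss rates. We prove that the approach converges almost surely, on every problem for which the penalty is exact, if and only if the two ends of each link see the same distribution of causal histories. Otherwise a piecewise linear problem, with steep local costs and a dimension depending on the schedule, defeats it from every initial state. The criterion implies a latency limit: the mean intervals at which two neighbors use each other's states must add up to at least their round-trip time. This describes all attainable rates for two agents. On any graph with symmetric latencies, it shows that no schedule that always converges uses its slowest link more often than synchronous rounds do.

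**Keywords** Distributed convex optimization · Exact penalty · Asynchronous algorithm · Communication delay · Packet loss

## Introduction

In distributed optimization, agents minimize a sum of private costs while exchanging information with their neighbors. Agreement is often enforced by multipliers, which enlarge the state of every agent. A nonsmooth penalty on the differences between neighbors enforces it exactly with no additional state [3, 15, 16]. Luan, Wen and Qin [9] used this idea to construct continuous-time and discrete-time neurodynamic approaches for nonsmooth problems with inequality and set constraints. For their event-triggered approach, however, they passed to a quadratic penalty and to differentiable, strongly convex costs. They proposed directed and time-varying communication as the next step. This leaves open whether the exact penalty still works when agents act at different times and on outdated information.

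For smooth objectives, small steps overcome bounded delays and irregular updates [14]. Delays are also tolerated by incremental subgradient methods [12] and by methods with linear consensus terms [8]. Unequal update rates can bias the limit [1], although this particular effect can be compensated by local step sizes [11].

Less is known when the nonsmooth term itself couples the agents. The authors of [16] proved convergence for synchronous updates and for randomly activated undirected links. Block subgradient methods converge when blocks are sampled independently and there is no delay [4, 17]. With inconsistent reads, the analysis in [6] gives only blockwise stationarity. For a large consensus penalty, every consensus point is blockwise stationary.

To our knowledge, no necessary and sufficient condition covering delays and losses is available. The contributions of this paper are as follows. They concern Approach I below, under the stationary schedules of Assumption 2.

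1. We give such a condition, called *balance*, on every connected graph. It is sufficient for all convex problems on which the penalty is exact. It is necessary already for piecewise linear costs on a box, whose Lipschitz constants are allowed to exceed the penalty parameter.
2. We derive a sharp limit on update rates in the presence of latency. It has no counterpart in the smooth theory of [14], where agents may compute much faster than they communicate.
3. We decide convergence for standard communication models. Independent Poisson clocks tolerate no positive constant latency. In synchronous rounds with independent directed links, memoryless packet losses are harmless and bursty losses are not. Some schedules with outdated reads do converge on every problem.

Several ideas come from other fields. Causal histories and logical clocks are due to Lamport [7], and full-information records are standard in distributed computing [5]. Balance resembles the property that arrivals see time averages [10]. Lemma 1 uses an exchange argument from Palm calculus [2].

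The paper is organized as follows. "Preliminaries" collects notation and ergodic facts. "Problem description and equivalent form" introduces the approach and the balance condition. "Main results" proves the criterion and the latency limit, and "Examples and applications" treats particular schedules.

## Preliminaries

The Euclidean norm is $\|\cdot\|$. We put $\operatorname{sgn}(x)=x/\|x\|$ and $\operatorname{sgn}(0)=0$. The projection onto a closed convex set $\Omega$ is $P_\Omega$. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and neighbor sets $\mathcal N_i$. A *window* is an interval of integers $[k_0,k_0+M)$.

**Proposition 1** Let $(Y_k)$ be an integrable stationary function of a stationary ergodic process. The following hold almost surely.

1. $K^{-1}\sum_{k<K}Y_k\to\mathbb EY_0$. Hence $Y_k=o(k)$ and $\max_{K\le M}|\sum_{k<K}(Y_k-\mathbb EY_0)|=o(M)$.
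2. Suppose a shift-compatible property of windows of length $M$ has probability at least $1-\delta$. After finitely many steps, time can be cut into consecutive such windows, of which those failing the property have density at most $\delta$.
3. If $Y_0$ is bounded, then $K^{-1}\sum_{k<K}(Y_k-\mathbb EY_0)a_k\to0$ for every bounded sequence with $a_{k+1}-a_k\to0$.

**Proof** Part 1 is Birkhoff's theorem. Applied to the $M$-step shift, that theorem gives a failure density for each of the $M$ possible offsets. Their average is the failure probability, which proves part 2. For part 3, use parts 1 and 2 to choose long windows on most of which $Y_k$ has nearly its mean value. The sequence $a_k$ is nearly constant on every late window. $\square$

## Problem description and equivalent form

Consider

$$
\min\ \sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i\in\mathcal V),\quad x\in\Omega. \tag{1}
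$$

The $f_i$ and the components $g_{ir}$ of $g_i$ are finite convex functions on $\mathbb R^n$. The set $\Omega$ is compact and convex, and the problem is feasible. For $\mu,\sigma>0$, put $F_i=f_i+\mu\sum_r\max\{0,g_{ir}\}$ and

$$
h(\mathbf x)=\sum_iF_i(x_i)+\sigma\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|,\qquad \mathbf x\in\Omega^N. \tag{2}
$$

Let $h^*$ be its minimum and $\mathcal X^*$ its set of minimizers.

**Assumption 1** The penalty is exact, that is, $\mathcal X^*=\{(x,\dots,x):x\text{ solves (1)}\}$.

Under Slater's condition, this holds when $\mu$ and then $\sigma$ are sufficiently large; see [9, 15].

Events are numbered by $k\in\mathbb Z$, and the computation starts at $k=0$. At step $k$, agent $i_k$ hears a possibly empty set $S_k\subseteq\mathcal N_{i_k}$ of neighbors. The state received from $j\in S_k$ is $d_{kj}\ge0$ steps old. Let $d_k$ be the largest of these delays, or zero if $S_k$ is empty. The sequence $(i_k,S_k,(d_{kj})_j)$ is the *schedule*. Simultaneous updates are represented by consecutive steps that read the states from before the first of them.

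**Assumption 2** The schedule is stationary and ergodic, does not depend on the iterates, and satisfies $\mathbb Ed_0<\infty$. Moreover, $p_{ij}=\mathbb P(i_0=i,\ j\in S_0)>0$ whenever $j\in\mathcal N_i$.

Assumption 2 is in force from now on. It allows the communication graph at any given moment to be directed and disconnected. Define

$$
p_i=\mathbb P(i_0=i),\qquad w_{ij}=\frac{p_i}{p_{ij}},\qquad I_k^i=\frac{\mathbb 1[i_k=i]}{p_i},\qquad I_k^{ij}=\frac{\mathbb 1[i_k=i,\ j\in S_k]}{p_{ij}}.
$$

The event counters are given by $c_i(0)=0$ and $c_i(k+1)=c_i(k)+\mathbb 1[i_k=i]$ for all $k\in\mathbb Z$.

**Approach I** Fix Borel selections $\xi_i\in\partial F_i$, and put $\mathbf x(k)=\mathbf x(0)\in\Omega^N$ for $k<0$. At step $k\ge0$, agent $i=i_k$ sets $\alpha_k=1/(c_i(k)+1)$ and computes

$$
\begin{aligned}
v&=x_i(k)-\alpha_k\sigma\sum_{j\in S_k}w_{ij}\operatorname{sgn}\big(x_i(k)-x_j(k-d_{kj})\big),\\
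x_i(k+1)&=P_\Omega\big(v-\alpha_k\xi_i(v)\big).
\end{aligned} \tag{3}
$$

The other states do not change.

**Remark 1** The order of the two steps follows [13], and the local step sizes follow [11]. The step sizes compensate for unequal event rates, and the gains $w_{ij}$ compensate for the mean loss rates. Without losses, $w_{ij}=1$. Any failure of (3) is therefore not caused by incorrect average weights.

By Proposition 1, almost surely

$$
c_i(k)/k\to p_i,\qquad d_k/k\to0,\qquad k\alpha_k-I_k^{i_k}\to0. \tag{4}
$$

We call the schedule *exact* if $\operatorname{dist}(\mathbf x(k),\mathcal X^*)\to0$ almost surely for every problem satisfying Assumption 1, every choice of selections and every initial state.

Successive states of an agent are called *versions*. Step $k$, with $i=i_k$, writes the version $(i,c_i(k)+1)$. Its *parents* are $(i,c_i(k))$ and the versions $(j,c_j(k-d_{kj}))$, $j\in S_k$. Ancestors are obtained by iterating the parent relation.

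Fix a link $\{i,j\}$. A step with $I_k^{ij}+I_k^{ji}>0$ reads one version of $i$ and one of $j$. Its *numbered history* $\tilde H_k$ is the directed graph consisting of these two marked versions and all their ancestors. Its *history* $H_k$ is the same graph, considered up to adding a constant to the version numbers of each agent. A history records neither physical times nor which of the two agents is reading.

The depth-zero *record* of a version is its name $(l,a)$. Its depth-$(\nu+1)$ record consists of its name and the depth-$\nu$ records of its parents. The two marked depth-$\nu$ records, up to renumbering, form a *pattern*. There are countably many patterns of each depth, and patterns generate the measurable structure on histories.

**Definition 1** The link $\{i,j\}$ is *balanced* if

$$
\operatorname{Law}(H_0\mid i_0=i,\ j\in S_0)=\operatorname{Law}(H_0\mid i_0=j,\ i\in S_0).
$$

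The schedule is balanced if every link is.

Put $X_k=I_k^{ij}-I_k^{ji}$. Balance of the link means that

$$
\mathbb E[X_0G(H_0)]=0\quad\text{for all bounded measurable }G. \tag{5}
$$

Terms containing $X_k$ are zero at steps that do not use the link.

## Main results

### Convergence under balanced schedules

The first lemma extends (5) to quantities that depend on the entire computation since time zero.

**Lemma 1** If $\{i,j\}$ is balanced and $\Phi$ is a bounded measurable function of numbered histories, then almost surely

$$
\frac1K\sum_{k=0}^{K-1}X_k\Phi(\tilde H_k)\to0.
$$

**Proof** The true numbering depends on the position of time zero, which a history does not reveal. We first replace it by a numbering that can be recovered from a history.

Fix $u\ge1$ and $o\in\mathbb Z^N$ with $o_i=0$, and let $B=\{i_{-u}=i\}$. On $B$, call the version written at step $-u$ the *anchor*. Almost surely, its ancestors include versions of every agent, since each directed link is used infinitely often in the past. For each $l$, give the number $o_l$ to the latest version of $l$ among the anchor and its ancestors.

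Let $H'_k$ be the resulting numbered history, and let $a_k,b_k$ be the numbers of its marked versions of $i,j$. Almost surely, one of the countably many choices of $(u,o)$ reproduces the true numbering. It suffices to treat a fixed choice.

Let $\Psi$ be a bounded function of numbered histories that vanishes unless the marked version of $i$ has its number in $[0,T)$. Shifting step $k$ to step zero gives

$$
\mathbb E\Big[\mathbb 1_B\sum_{k\in\mathbb Z}X_k\Psi(H'_k)\Big]
=\mathbb E\Big[X_0\sum_{a=0}^{T-1}\Psi(H_0^{(a)})\Big]=0. \tag{6}
$$

Here $H_0^{(a)}$ is numbered from the anchor lying $a$ versions before the marked version of $i$. It is a function of $H_0$, so the last equality follows from (5).

Define

$$
\mathcal K_T=\{k:X_k\ne0,\ a_k,b_k\ge0,\ a_k+b_k<T\},\qquad
Z_T=\sum_{k\in\mathcal K_T}X_k\Phi(H'_k).
$$

An agent reads each of its own versions only once, so $|\mathcal K_T|\le2T$. The same shift as in (6) gives

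$$
\mathbb E\Big[\mathbb 1_B\sum_{k\in\mathcal K_T}(1+d_k)\Big]\le T\,\mathbb E(1+d_0).
$$

Write $k'\prec k$ if the version written at $k'$ equals or precedes the version of the same agent read at $k$. The sum of $X_{k'}\Phi(H'_{k'})$ over $k'\in\mathcal K_T$ with $k'\prec k$ is a bounded function of $H'_k$. By (6), these pairs contribute zero to $\mathbb E[\mathbb 1_BZ_T^2]$. Every remaining pair with $k'<k$ satisfies $k'\ge k-d_k$. Consequently,

$$
\mathbb E[\mathbb 1_BZ_T^2]\le CT.
$$

Chebyshev's inequality and the Borel–Cantelli lemma give $Z_T/T\to0$ along the squares, almost surely on $B$.

When the numbering is the true one, $\mathcal K_T$ contains no negative step. By (4), $a_k,b_k$ are eventually nonnegative and $a_k+b_k=(p_i+p_j)k+o(k)$. Take $T$ to be the square nearest to $(p_i+p_j)K$. Then $Z_T$ differs from the sum in the statement by $o(K)$. $\square$

**Theorem 1** Every balanced schedule is exact.

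**Proof** Fix $\mathbf x^*\in\mathcal X^*$ and put $V(k)=\|\mathbf x(k)-\mathbf x^*\|^2$. Hats denote the states read at step $k$. The points $v$ stay in a bounded set on which the $F_i$ are Lipschitz. Convexity, nonexpansiveness of $P_\Omega$ and (4) give

$$
V(k+1)\le V(k)-\frac2k\Gamma_k+o(1/k),
$$

where

$$
\Gamma_k=\sum_iI_k^i\big(F_i(x_i)-F_i(x_i^*)\big)
+\sigma\sum_i\sum_{j\in\mathcal N_i}I_k^{ij}\langle\operatorname{sgn}(\hat x_i-\hat x_j),\hat x_i-x_i^*\rangle.
$$

For a fixed link, write $s=\operatorname{sgn}(\hat x_i-\hat x_j)$. Its two terms satisfy

$$
I_k^{ij}\langle s,\hat x_i-x_i^*\rangle-I_k^{ji}\langle s,\hat x_j-x_j^*\rangle
\ge I_k^{ij}\big(\|\hat x_i-\hat x_j\|-\|x_i^*-x_j^*\|\big)+X_k\langle s,\hat x_j-x_j^*\rangle.
$$

The states read are Borel functions of $\tilde H_k$. Indeed, a version with number $a\le0$ carries the initial state, and one with number $a\ge1$ is computed from its parents with step $1/a$. Apply Lemma 1 to $\langle s,\hat x_j\rangle$ and to the coordinates of $s$. The last term above then has Cesàro limit zero, uniformly in $\mathbf x^*$.

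By (4), the states read differ from the current states by $o(1)$. Part 3 of Proposition 1 allows us to replace the remaining factors $I_k^i,I_k^{ij}$ by their mean, which is one. Hence

$$
\Gamma_k\ge h(\mathbf x(k))-h^*+e_k,
$$

where $K^{-1}\sum_{k<K}e_k\to0$ uniformly in $\mathbf x^*$.

Let $U(k)=\operatorname{dist}^2(\mathbf x(k),\mathcal X^*)$, and choose $\mathbf x^*$ nearest to $\mathbf x(K)$. Summation by parts gives, uniformly for $K\le K'\le2K$,

$$
U(K')\le U(K)-2\sum_{k=K}^{K'-1}\frac{h(\mathbf x(k))-h^*}{k}+o(1). \tag{7}
$$

Given $\eta>0$, compactness gives $c>0$ such that $h-h^*\ge c$ whenever $U\ge\eta$. If $U<\eta$ somewhere in $[K,2K]$, then (7) gives $U(2K)\le\eta+o(1)$. Otherwise it gives $U(2K)\le U(K)-c+o(1)$. Thus $\limsup_mU(2^m)\le\eta$. Since $\eta$ is arbitrary, (7) implies $U(k)\to0$. $\square$

### Failure under unbalanced schedules

The converse rests on the following mechanism. Private costs can make the iterates store their recent histories in coordinates that tend to zero. The Euclidean penalty divides by the distance between two states, so these coordinates still control the strength of the coupling. If the two ends of a link see different histories, their average coupling strengths can be made different.

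**Theorem 2** Suppose the schedule is not balanced, and let $\sigma>0$. There are convex piecewise linear costs on a box $\Omega=[-1,1]\times[0,1]^{n-1}$, without inequality constraints, and subgradient selections with the following properties.

1. Assumption 1 holds, and the unique solution is $(-1,0,\dots,0)$.
2. Almost surely, for every initial state, the first coordinates $y_l(k)$ satisfy $\limsup_k\max_ly_l(k)=1$.

**Proof** Let $\{i,j\}$ be unbalanced.

*Step 1: a finite test.* Some pattern, of depth $\nu\ge1$, has different probabilities under the two laws in Definition 1. For even $q$, call a depth-$\nu$ record with all version numbers reduced modulo $q$ a *label*. Let $\mathcal L_l$ be the finite set of all formal labels of agent $l$. The residue at the root of a label is its *counter*.

Put $\phi(s,s')=1$ if the two labels can be obtained from the chosen pattern by renumbering and reduction, and put $\phi(s,s')=0$ otherwise. As $q\to\infty$, this test converges pointwise to the indicator of the pattern. Fix $q$ such that

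$$
\mathbb E[X_0\phi]\ne0, \tag{8}
$$

where $\phi$ is evaluated at the labels read at step zero.

The label of a new version is a function $T_l(\pi)$ of the *input* $\pi=(s,S,(s_m)_{m\in S})$, which lists the labels of its parents. This function increases the counter of $s$ by one and attaches the truncated parent labels. It is defined for all formal inputs.

Introduce a *name coordinate* $(l,s)$ for each $l$ and $s\in\mathcal L_l$. Introduce also *signal coordinates* $(s,b,c)\in\mathcal L_i\times\{0,1\}^2$. Define zero-one vectors $\chi_l(s)$ as follows.

- Every $\chi_l(s)$ has a one at $(l,s)$.
- The vector $\chi_i(s)$ also has ones at $(s,0,1)$ and $(s,1,1)$.
- The vector $\chi_j(s')$ also has ones at $(s,b,\phi(s,s'))$ for all $s\in\mathcal L_i$, where $b$ is the parity of the counter of $s'$.

Two vectors of the same agent have disjoint supports if their counters have different parity. The norm of $\chi_l(s)$ depends only on $l$. Vectors of different agents are orthogonal, except that $\langle\chi_i(s),\chi_j(s')\rangle=\phi(s,s')$.

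For neighbors $l,m$, put

$$
\rho_{lm}=\|\chi_l(s)/p_l-\chi_m(s')/p_m\|\ge1,\qquad W_{lm}=\mathbb E[I_0^{lm}/\rho_{lm}]>0,
$$

where $s,s'$ are the labels read. The quantity $\rho_{lm}$ is invariant under renumbering. It is constant on every link except $\{i,j\}$, where it takes two distinct values according to $\phi$. By (8), $W_{ij}\ne W_{ji}$, while $W_{lm}=W_{ml}$ on all other links.

Choose $\beta\in\mathbb R^N$ with $(W_{ij}-W_{ji})(\beta_j-\beta_i)=N+1$, and define

$$
\zeta_l=\sum_{m\in\mathcal N_l}W_{lm}(\beta_m-\beta_l)-1.\qquad\text{Then}\quad\sum_l\zeta_l=1. \tag{9}
$$

*Step 2: the problem.* Write $x=(y,z)$, where $z$ consists of the name and signal coordinates. Below, $c,C$ depend only on $\sigma$, the graph, the law of the schedule and the choices in Step 1. We choose, in this order, a small $\delta$, large numbers $M,A,Q$, and a small $\varepsilon$. The word *late* refers to all steps after a time that may depend on these choices, the realized schedule and the initial state.

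Choose $C_0$ such that the first line of (3) moves a state by at most $C_0\alpha_k$ in the $\ell_1$ norm. Put $c_1=\sigma/(4\max\rho_{lm})$ and $\theta=c_1/(6A)$. We may assume $A\ge4C_0$ and $N\theta\le1$.

For an input $\pi=(s,S,(s_m))$ of agent $l$, write $\chi=\chi_l(T_l(\pi))$ and define

$$
\ell_\pi(z)=Q\Big\{z_{(l,s)}+\sum_{m\in S}\big(z_{(m,s_m)}-\theta z_{(l,s)}\big)\Big\}
+10nA\langle\mathbf 1-\chi,z\rangle-A\langle\chi,z\rangle. \tag{10}
$$

Set

$$
f_l(y,z)=\varepsilon\zeta_ly+\max_\pi\ell_\pi(z),
$$

and select the gradient of the first maximal piece.

Average two pieces with $S=\varnothing$ whose counters have different parity. All coefficients of the average are positive. Hence $\max_\pi\ell_\pi(z)>0$ for $z\ge0$, $z\ne0$. If $\varepsilon\sum_l|\zeta_l|<\sigma$, then connectedness and (9) show that $h$ has the unique minimizer with $y_l=-1$ and $z_l=0$ for all $l$. This proves assertion 1.

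*Step 3: the iterates store labels.* Consider late steps of one agent, and write $\alpha$ for the current step size. Its previous step size lies in $[\alpha,2\alpha]$.

The selected piece adds $A\alpha$ to the coordinates in the support of $\chi$. It subtracts at least $10nA\alpha$ from every other coordinate of $z$. The result is then clipped to $[0,1]$. Call the step *clean* if the new $z$ is supported in the support of $\chi$.

Every step increases $\|z\|_1$ by at most $2nA\alpha$. A step that is not clean decreases it by at least $8nA\alpha$. Since the step sizes have infinite sum, two consecutive clean steps occur arbitrarily late.

Suppose the previous step was clean and wrote $\chi_l(s)$. At the next intermediate point $v$, the coordinate $(l,s)$ is at least $(A-2C_0)\alpha$. The coordinates of $z$ outside the support of $\chi_l(s)$ have total absolute value at most $C_0\alpha$ at $v$. Therefore the piece $(s,\varnothing)$ exceeds every piece with a different own label by at least

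$$
Q(A-3C_0)\alpha-2(10nA+A)C_0\alpha>0
$$

for large $Q$. The selected piece thus advances the counter by one and writes on coordinates that were zero before the step. If this step is also clean, then afterwards, for the new label $s^+$,

$$
\operatorname{supp}z_l\subseteq\operatorname{supp}\chi_l(s^+),\qquad
\|z_l-A\alpha\chi_l(s^+)\|_1\le C_0\alpha. \tag{11}
$$

Property (11) makes the following step clean, because each coordinate of $z$ at the next intermediate point is at most $3A$ times the next step size. It therefore persists. All late versions carry labels in the sense of (11), and their counters equal their version numbers modulo $q$, up to one constant for each agent.

By (4), all versions read at a late step $k$ have this form. If $l$ reads $m$, then

$$
A/2\le k\|x_l-\hat x_m\|\le CA+k|y_l-\hat y_m|. \tag{12}
$$

Moreover, with $\rho_{lm}$ evaluated at the carried labels,

$$
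|y_l-\hat y_m|\le2/k\quad\Longrightarrow\quad
\big|k\|x_l-\hat x_m\|-A\rho_{lm}\big|\le C. \tag{13}
$$

Suppose the premise of (13) holds for all $m\in S_k$. The penalty step then puts at least $c_1\alpha$ in the name coordinate of each label received. All other name coordinates of other agents remain zero. Also,

$$
c_1\alpha/12\le\theta v_{(l,s)}\le c_1\alpha/2.
$$

The actual input consequently maximizes the braces in (10), with margin at least $c_1\alpha/12$. Among pieces with own label $s$, the remaining terms differ by at most $2(10nA+A)C_0\alpha$. For large $Q$, the actual input is selected.

By induction on depth, a version carries its true label, up to renumbering, whenever its depth-$\nu$ record was written entirely by such steps.

*Step 4: the first coordinates usually agree.* At a late step of agent $l$,

$$
y_l(k+1)=P_{[-1,1]}\Big(y_l+\sum_m\gamma_{lm}(\hat y_m-y_l)-\alpha_k\varepsilon\zeta_l\Big), \tag{14}
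$$

where $\gamma_{lm}=\alpha_k\sigma w_{lm}/\|x_l-\hat x_m\|$ when $l$ reads $m$, and $\gamma_{lm}=0$ otherwise. By (12), the nonzero gains satisfy

$$
\frac{c}{A+k|y_l-\hat y_m|}\le\gamma_{lm}\le\frac CA. \tag{15}
$$

In particular, their sum is at most $1/2$ for large $A$.

Put $\kappa(k)=\min_{k'\ge k}(k'-d_{k'})$. This sequence is nondecreasing, and $k-\kappa(k)=o(k)$. Let $\overline y(k)$ and $\underline y(k)$ be the largest and smallest first coordinates at times in $[\kappa(k),k]$. Their difference is the *spread*. By (14), one step raises $\overline y$, or lowers $\underline y$, by at most $C\varepsilon/k$.

Call a window $[k_0,k_0+M)$ *regular* if the following conditions hold.

- $k-\kappa(k)\le\delta M$ for $k_0\le k\le k_0+M$.
- All but $\delta M$ steps read only versions whose depth-$\nu$ records were written inside the window.
- All partial sums from $k_0$ of $I_k^l-1$ and $I_k^{lm}/\rho_{lm}-W_{lm}$ have absolute value at most $\delta M$. Here the true labels are used.

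These conditions depend only on the schedule, and their probability tends to one as $M\to\infty$. By Proposition 1, we can choose $M$ and cut time into windows of which the irregular ones have density at most $\delta$.

Call a window *wide* if its initial spread is at least $1/k_0$. We claim that a late, regular, wide window reduces the spread by at least $c_2/k_0$. The constant $c_2>0$ may depend on $M,A$, but not on sufficiently small $\varepsilon$.

The value $y_1(k_0)$ is at distance at least $1/(2k_0)$ from one end of the range. By symmetry, suppose it is the upper end. All values written or read in the window are at most $Y=\overline y(k_0)+C\varepsilon M/k_0$. Their deficits $e=k_0(Y-y)$ are nonnegative. At a step of $l$, (14) gives

$$
e_l^+\ge e_l/2+\gamma_{lm}\hat e_m-C\varepsilon
$$

for each $m$ read; without a read, the middle term is absent. If $\hat e_m\ge\eta>0$, then (15) bounds $e_l/2+\gamma_{lm}\hat e_m$ below by a positive number depending only on $\eta,A$. An existing deficit loses at most a factor $2^M$ and an additive $C\varepsilon M$ during the window.

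Divide the window into $N+1$ nearly equal parts. For small $\delta$, regularity ensures that in each part every directed link is used with a version that was current during that part. A positive deficit therefore spreads from agent 1 by at least one edge per part. For small $\varepsilon$, all deficits are bounded below throughout the last part, independently of $\varepsilon$. That part contains $[\kappa(k_0+M),k_0+M]$, which proves the claim.

Every window increases the spread by at most $C\varepsilon M/k_0$. Summing over windows gives

$$
c_2\sum_{\substack{k_0\le K\\ \text{regular and wide}}}\frac1{k_0}
\le O(1)+C\varepsilon M\sum_{k_0\le K}\frac1{k_0}.
$$

For small $\varepsilon$, the windows that are irregular or wide thus have upper logarithmic density at most $2\delta$. Call all the other windows *good*.

*Step 5: the first coordinates move the wrong way.* Suppose $\limsup_k\max_ly_l(k)<1$. The upper projection in (14) is then eventually inactive. Define

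$$
u_l(k)=y_l(k)-\frac{\varepsilon A\beta_l}{\sigma k},\qquad
\underline u(k)=\min_{l,\ \kappa(k)\le k'\le k}u_l(k').
$$

For all agents and late $k$, (4) and (14) give

$$
u_l(k+1)\ge u_l(k)+\sum_m\gamma_{lm}(\hat u_m-u_l(k))+\frac\varepsilon kG_l(k), \tag{16}
$$

where

$$
G_l(k)=\frac A\sigma\sum_m\gamma_{lm}(\beta_m-\beta_l)-I_k^l\zeta_l+o(1).
$$

By (15), $|G_l|\le C$. Hence any late window lowers $\underline u$ by at most $C\varepsilon M/k_0$.

In a late good window, the spread stays below $2/k$ if $\varepsilon$ is small. By Step 3, all but $\delta M$ of its steps read true labels. At those steps, (13) gives

$$
\frac A\sigma\gamma_{lm}=\frac{I_k^{lm}}{\rho_{lm}}+O(1/A).
$$

Regularity and (9) now imply

$$
\sum_{k=k_0}^{k'-1}G_l(k)\ge k'-k_0-C\delta M-CM/A,\qquad k_0\le k'\le k_0+M. \tag{17}
$$

Let

$$
E_l(k')=u_l(k')-\underline u(k_0)-\sum_{k=k_0}^{k'-1}\varepsilon G_l(k)/k.
$$

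Then $E_l(k_0)\ge0$. Throughout the window, $\hat u_m-u_l\ge-E_l-C\varepsilon M/k_0$. Thus (15) and (16) give

$$
E_l(k+1)\ge\Big(1-\sum_m\gamma_{lm}\Big)E_l(k)-\frac{C\varepsilon M}{Ak_0}.
$$

It follows that $E_l\ge-C\varepsilon M^2/(Ak_0)$. Apply (17) for $k'\ge\kappa(k_0+M)\ge k_0+(1-\delta)M$. For small $\delta$ and large $A$,

$$
\underline u(k_0+M)\ge\underline u(k_0)+\frac{\varepsilon M}{2k_0}.
$$

Good windows have lower logarithmic density at least $1-2\delta$. The loss constant $C$ for the other windows does not depend on $\delta$. For sufficiently small $\delta$, summation therefore gives $\underline u\to+\infty$ along the window endpoints. This contradicts boundedness and proves assertion 2. $\square$

**Corollary 1** For every connected graph and every $\sigma>0$, a schedule satisfying Assumption 2 is exact if and only if it is balanced.

**Remark 2** The problem in Theorem 2 depends on the law of the schedule. Its penalty is exact, so Approach I solves it under synchronous rounds. Its costs are steep in the coordinates $z$, with Lipschitz constants larger than $\sigma$. We do not prove necessity of balance for the smaller class in which $\sigma$ dominates all Lipschitz constants, as in the sufficient penalty bound of [9]. Proposition 2 and Example 4 show that failure occurs in that class as well.

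### The latency limit

Suppose step $k$ occurs at physical time $t_k$, where $0=t_0\le t_1\le\cdots$ and $t_k/k\to\bar t\in(0,\infty)$ almost surely, for a constant $\bar t$. Agent $i$ uses states of $j$ at the rate $\lambda_{ij}=p_{ij}/\bar t$.

Let $\tau_{ji}\ge0$ be the latency from $j$ to $i$. Thus $t_k\ge t_{k'}+\tau_{ji}$ whenever a step $k$ of agent $i$ reads a version of $j$ written at step $k'\ge0$.

**Theorem 3** Every exact schedule satisfies

$$
\frac1{\lambda_{ij}}+\frac1{\lambda_{ji}}\ge\tau_{ij}+\tau_{ji}\qquad\text{for all }\{i,j\}\in\mathcal E. \tag{18}
$$

Conversely, for two agents, every pair of positive rates satisfying (18) is attained by an exact schedule.

**Proof** By Corollary 1, the link is balanced. Put $T=\tau_{ij}+\tau_{ji}$. Define a logical clock $L$ on the versions of $i$ and $j$, equal to zero on versions with nonpositive numbers. If $(i,a+1)$ has the parent $(j,b)$, set

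$$
L(i,a+1)=\max\{L(i,a),\,L(j,b)+\tau_{ji}\}.
$$

If it has no parent belonging to $j$, set $L(i,a+1)=L(i,a)$. Use the symmetric rule for $j$. By induction, a version written at step $k$ has clock value at most $t_k+T$.

For a read of $(i,a),(j,b)$, let $\Phi$ be the projection of $L(j,b)-L(i,a)+\tau_{ji}$ onto $[0,T]$. This is a bounded function of the numbered history. If $i$ reads, its clock increases by at least $\Phi$. If $j$ reads, its clock increases by at least $T-\Phi$. Hence

$$
\sum_{k<K}I_k^{ij}\Phi(\tilde H_k)\le\frac{t_K+T}{p_{ij}},\qquad
\sum_{k<K}I_k^{ji}\big(T-\Phi(\tilde H_k)\big)\le\frac{t_K+T}{p_{ji}}.
$$

Add the inequalities and divide by $K$. By Lemma 1 and Proposition 1, the left side tends to $T$. The right side tends to $1/\lambda_{ij}+1/\lambda_{ji}$.

For the converse, choose the updating agent independently at each step, with $p_1=\lambda_{12}/(\lambda_{12}+\lambda_{21})$. Let it read the current state of the other agent. Its identity is independent of the history, so the schedule is balanced.

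Waiting for the appropriate latency at each change of agent costs mean time $p_1p_2T$ per step. Inequality (18) is equivalent to $p_1p_2T\le1/(\lambda_{12}+\lambda_{21})$. Adding idle time gives the required rates. $\square$

**Corollary 2** Suppose the latencies are symmetric and their maximum is $\tau>0$. On every connected graph, the largest value of $\min_{i,\,j\in\mathcal N_i}\lambda_{ij}$ over exact schedules is $1/\tau$. Synchronous rounds attain it.

**Proof** Apply (18) to a link of latency $\tau$. In synchronous rounds of duration $\tau$, both ends of every link read the same pair of versions. This schedule is balanced and has all rates equal to $1/\tau$. $\square$

**Remark 3** The limit applies to agents that evaluate the penalty at their current state. It does not restrict methods that store multipliers or their own past states. It is a cost of the small state space that motivates the approach.

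The continuous-time approach of [9] formally corresponds to infinite rates. It fails under latency in a particularly simple way.

**Proposition 2** Let $\tau>0$, and consider its delayed version

$$
\dot x_i(t)\in-x_i(t)+P_\Omega\Big(x_i(t)-\partial F_i(x_i(t))-\sigma\sum_{j\in\mathcal N_i}\partial\|x_i(t)-x_j(t-\tau)\|\Big).
$$

Suppose all states equal $a\in\Omega$ on $[-\tau,0]$, and each $F_i$ has a subgradient of norm at most $\sigma$ at $a$. Then every absolutely continuous solution remains at $a$, whether or not $a$ is optimal.

**Proof** On $[0,\tau]$, agent $i$ follows $\dot x=-x+P_\Omega(x-\xi)$ with $\xi\in\partial R(x)$, where $R(x)=F_i(x)+\sigma|\mathcal N_i|\,\|x-a\|$. The function $R$ is minimized at $a$. As in [9], the chain rule and the projection inequality give

$$
\frac{d}{dt}\Big(\tfrac12\|x-a\|^2+R(x)-R(a)\Big)\le-\|\dot x\|^2-\langle\xi,x-a\rangle\le0.
$$

The expression is initially zero, so $x=a$. Repeat on successive intervals. $\square$

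## Examples and applications

**Example 1 (Poisson clocks)** Let the agents have independent Poisson clocks of rates $\lambda_i$. At each event, an agent uses the latest arrived state of every neighbor, and the latencies are constant. Then the schedule is exact if and only if all latencies are zero.

With zero latencies, the updating agent is independent of the history. For the converse, consider a read of $(i,a),(j,b)$. Let $(i,a')$ be the parent of $(j,b)$ belonging to $i$. The difference $a-a'$ is a function of the history.

When $j$ reads, this difference counts the events of $i$ in an interval of mean length $1/\lambda_j$. When $i$ reads, the interval has mean length $1/\lambda_j+\tau_{ij}+\tau_{ji}$. The two means of $a-a'$ differ by $\lambda_i(\tau_{ij}+\tau_{ji})$. Thus any positive latency violates balance, even when (18) holds.

**Example 2 (Rounds with delays and losses)** Let every agent update once per round, using states produced in earlier rounds. Start at a uniformly random position in a round to obtain a stationary schedule.

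If messages older than the start of the round are used with positive frequency, the schedule is not exact. Indeed, let $c\in\{-1,0,1\}$ be the difference between the version numbers of $i$ and $j$ at round boundaries. Reads by $i$ have $a-b\ge c$, and reads by $j$ have $a-b\le c$. Equality means that the message is current. Lemma 1, applied to $\operatorname{sgn}(a-b-c)$ for the three values of $c$, shows that balance forces equality with frequency one.

Now suppose each message is either current or lost. If both directions of a link always fail together, their histories coincide. Every such loss pattern satisfying Assumption 2 is exact.

If instead the directed links have mutually independent loss processes, the schedule is exact if and only if each process is independent over time. Let $J_t$ indicate that $i$ hears $j$ in round $t$. The history is determined by the losses in earlier rounds, and it reveals $(J_s)_{s<t}$. Conditioning on a read by $j$ leaves the law of this past unchanged. Conditioning on a read by $i$ means conditioning on $J_t=1$. Balance therefore forces $J_t$ to be independent of its past. Conversely, independence over time makes both history laws equal to the unconditional one.

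Thus independent one-way losses of any probability below one are tolerated, while Markov losses with nonzero correlation are not.

**Example 3 (An exact schedule with outdated reads)** For two agents, concatenate independent blocks chosen uniformly from the following three, and take the stationary version.

1. Agent 1 updates twice and agent 2 once. Each uses the other agent's state from the start of the block.
2. Agent 1 updates, and then agent 2 updates using the new state.
3. Agent 2 updates alone.

Number versions from the start of the block. The pair $(0,0)$ is read by agent 1 in blocks 1 and 2, and by agent 2 in blocks 1 and 3. The pair $(1,0)$ is read by agent 1 in block 1 and by agent 2 in block 2. Given the earlier blocks, each pair has the same history whenever it is read. The schedule is therefore balanced, although agent 2 sometimes misses two updates.

**Example 4 (Failure for every large penalty)** Take a path with center cost $\frac12(x-1)^2$, two leaf costs $\frac12x^2$, and $\Omega=[-2,2]$. The solution is $1/3$. In round $t$, the center updates first and both leaves then read its new state. Let $\sigma>5$, and shift the step sizes to $\alpha=1/(t+t_0)$ with $t_0\ge4\sigma+4$.

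Give the leaves a common state $y$ and the center the state $x$. Put $d=y-x$ and $w=2y-x$. Suppose $|w|\le1$ and $0<|d|\le\alpha(\sigma+2)$. The projections are inactive. The center passes the leaves, since its penalty step has length $2\alpha\sigma$ and its gradient step has length at most $3\alpha$. All three agents therefore take penalty steps in the same direction, and

$$
d^+=(1-\alpha)(d-\alpha\sigma\operatorname{sgn}d)-\alpha,\qquad w^++1=(1-\alpha)(w+1).
$$

The bounds on $w$ and $|d|$ persist. Only countably many initial values of $d$ ever lead to $d=0$. For all the others, $d\to0$ and $w\to-1$, so every agent converges to $-1$. Increasing $\sigma$ does not change this incorrect limit.

## Conclusion

For stationary schedules with delays of finite mean, the exact-penalty approach (3) solves every problem with an exact penalty precisely when the two ends of each link see the same law of causal histories. This gives one test for event times, delays and packet losses. It also gives the sharp rate constraint (18), and shows that with symmetric latencies no exact schedule improves on the slowest-link rate of synchronous rounds. It remains open to characterize the admissible schedules when the penalty dominates all Lipschitz constants, to determine the full region of attainable rates on general graphs, and to treat triggers that depend on the iterates.

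## References

1. Assran M, Rabbat M (2021) Asynchronous gradient push. IEEE Trans Autom Control 66(1). arXiv:1803.08950
2. Baccelli F, Brémaud P (2003) Elements of queueing theory, 2nd edn. Springer, Berlin
3. Ben-Ameur W, Bianchi P, Jakubowicz J (2016) Robust distributed consensus using total variation. IEEE Trans Autom Control 61(6):1550–1564
4. Dang CD, Lan G (2015) Stochastic block mirror descent methods for nonsmooth and stochastic optimization. SIAM J Optim 25(2):856–881
5. Fischer MJ, Lynch NA (1982) A lower bound for the time to assure interactive consistency. Inf Process Lett 14(4):183–186
6. Kungurtsev V, Egan M, Chatterjee B, Alistarh D (2021) Asynchronous optimization methods for efficient training of deep neural networks with guarantees. In: AAAI Conference on Artificial Intelligence. arXiv:1905.11845
7. Lamport L (1978) Time, clocks, and the ordering of events in a distributed system. Commun ACM 21(7):558–565
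8. Lin P, Ren W, Song Y (2016) Distributed multi-agent optimization subject to nonidentical constraints and communication delays. Automatica 65:120–131
9. Luan L, Wen X, Qin S (2022) Distributed neurodynamic approaches to nonsmooth optimization problems with inequality and set constraints. Complex Intell Syst 8
10. Melamed B, Whitt W (1990) On arrivals that see time averages. Oper Res 38(1):156–172
11. Nedić A (2011) Asynchronous broadcast-based convex optimization over a network. IEEE Trans Autom Control 56(6):1337–1351
12. Nedić A, Bertsekas DP, Borkar VS (2001) Distributed asynchronous incremental subgradient methods. In: Inherently parallel algorithms in feasibility and optimization and their applications. Elsevier, pp 381–407
13. Nedić A, Ozdaglar A, Parrilo PA (2010) Constrained consensus and optimization in multi-agent networks. IEEE Trans Autom Control 55(4):922–938
14. Tsitsiklis JN, Bertsekas DP, Athans M (1986) Distributed asynchronous deterministic and stochastic gradient optimization algorithms. IEEE Trans Autom Control 31(9):803–812
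15. Wen X, Qin S (2021) A projection-based continuous-time algorithm for distributed optimization over multi-agent systems. Complex Intell Syst. doi:10.1007/s40747-020-00265-x
16. Zhang J, You K, Başar T (2019) Distributed discrete-time optimization in multi-agent networks using only sign of relative state. IEEE Trans Autom Control 64(6). arXiv:1709.08360
17. Zhao L, Chen D, Zhu D, Li X (2022) Randomized coordinate subgradient method for nonsmooth composite optimization. arXiv:2206.14981
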